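\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bk}{\mathbf k}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bp}{\mathbf p}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Continuous Equality Knapsack with Any Fixed Number\\ of Inflection Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
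We consider maximizing $\sum_{i=1}^n f(x_i)$ over the points of $[0,1]^n$ with a prescribed sum. Fravel, Hildebrand and Travis reduced this problem to three candidate solutions when $f$ is smooth, antisymmetric about a point, and convex and then concave. We assume only that $f$ consists of a fixed number of convex and concave pieces. For piecewise polynomial $f$ we compute an exact optimum in time polynomial in $\log n$ and the length of the remaining data. For every fixed, efficiently computable analytic $f$ we reach additive error $\epsilon$ with a polylogarithmic dependence on $n/\epsilon$. Both algorithms list candidates for the numbers of variables in the $m$ concave pieces. One candidate suffices when $m=2$, and a constant number suffices when no line supports the graph on three concave pieces. In general, for an objective given by an oracle and data of $O(\log n)$ bits, the complexity of finding such a list is $(\log n)^{\Theta(m)}$.
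\end{abstract}

\section{Introduction}

Our subject is the following allocation model, for which we keep the name used in \cite{FHT}.

\begin{definition}
Given a continuous $f\colon[0,1]\to\R$, an integer $n\ge2$ and $M\in[0,n]$, the Symmetric Nonlinear Continuous Knapsack problem asks for
\begin{equation}\label{snk}\tag{SNK}
\OPT=\max\Big\{F(\bx)=\sum_{i=1}^n f(x_i)\ :\ \sum_{i=1}^n x_i=M,\ \bx\in[0,1]^n\Big\}.
\end{equation}
\end{definition}

A solution can be reported by giving its distinct entries and their multiplicities. Since $n$ takes only about $\log n$ bits to write down, an algorithm that is polynomial in $n$ can still be exponential in the size of the input.

Fravel, Hildebrand and Travis \cite[Theorem~11]{FHT} avoid this cost when $f$ is twice differentiable, antisymmetric about a point $c$, strictly convex to the left of $c$ and strictly concave to its right. After computing one tangent point of $f$, they need to compare only three solutions. We replace their assumptions by the following one.

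\begin{definition}
The function $f$ has \emph{$m$ caps} if there are points $0=c_1^-\le c_1^+\le c_2^-\le\dots\le c_m^+=1$ such that $f$ is concave on every \emph{cap} $C_j=[c_j^-,c_j^+]$ and convex on every \emph{gap} $[c_j^+,c_{j+1}^-]$. Caps and gaps may be single points.
\end{definition}

Every sigmoid, skewed or not, has the two caps $\{0\}$ and $[c,1]$. A polynomial of degree $D$ needs at most $\lfloor D/2\rfloor+1$ caps, and a function analytic on $[0,1]$ needs finitely many. More than two caps appear when a return has several thresholds. For instance, the model in \cite{FHT} comes from redistricting, where a probit curve gives the chance of winning a seat. In a district with several seats, the corresponding return is a sum of such curves.

\paragraph{Prior work}
Allocation among convex--concave activities was studied by Ginsberg \cite{Gin}, who considered identical plants and equal division among those in use, and later by Freeland and Weinberg \cite{FW} and Bobtcheff, Gollier and Zeckhauser \cite{BGZ}. For identical sigmoids, A\u{g}ral\i{} and Geunes \cite{AG} give an algorithm polynomial in $n$, and Srivastava and Bullo \cite{SB} give one linear in $n$. Udell and Boyd \cite{UB} treat general sums of sigmoids by branch and bound.

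With more pieces, the usual method is to enumerate how many variables take each kind of value. This is done for symmetric polynomials through the degree principle \cite{Rie,TT}, and for allocation over disjoint intervals by Schoot Uiterkamp \cite{SU}. It costs a power of $n$. High-multiplicity methods, such as that of Goemans and Rothvoss \cite{GR}, are polynomial in $\log n$. The closest result of this kind is due to Jansen, Ohnesorge and Schumacher \cite{JOS}. They minimize costs that are convex on each of several polytopes, which corresponds here to all variables lying in caps. What remains is the case of a variable in a gap, where the problem is nonconvex even for fixed multiplicities. Having few variables does not by itself resolve this: polynomial optimization over the integer points of a polygon is NP-hard, and the general approximation scheme in fixed dimension takes time polynomial in $1/\epsilon$ \cite{DHKW}.

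We borrow the idea of reflecting integer points within dyadic boxes from Hayes and Larman \cite{HL} and Cook, Hartmann, Kannan and McDiarmid \cite{CHKM}. It has recently been applied to integer quadratic and polynomial optimization in \cite{AH,Hil}. Our lower bound starts from an integer hull with many vertices, in the manner of Rubin \cite{Rub} and B\'ar\'any, Howe and Lov\'asz \cite{BHL}.

\paragraph{Contributions and outline}
The main result (Theorem~\ref{thm:main}) is that for every fixed $m$, \eqref{snk} with a piecewise polynomial objective can be solved exactly in polynomial time when $n$ is written in binary. The same theorem solves the problem to high accuracy for analytic objectives, with no assumption on their shape. To our knowledge these are the first such algorithms that allow both several concave pieces and nonlinear convex pieces. They rest on Theorem~\ref{thm:list}, which produces a short list of multiplicity vectors from evaluations of $f$ alone. The main new step is Lemma~\ref{lem:chord}: one chord of $f$ locates all the other variables so accurately that their \emph{total} error is at most the width of the chord, however large $n$ is.

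We also extend the constant bound of \cite{FHT}. With two caps, a single explicit multiplicity vector is optimal (Theorem~\ref{thm:two}). For a class that contains the objectives of \cite{FHT}, this leaves two closed-form solutions in place of three (Corollary~\ref{cor:sigmoid}). With any number of caps, constantly many vectors suffice unless a line supports the graph on three caps (Theorem~\ref{thm:constant}).

Section~\ref{sec:structure} contains the structural lemmas and Section~\ref{sec:kspace} the algorithms. Section~\ref{sec:lower} treats a fixed number of different variable ranges, a case of a question raised in \cite{FHT}. It also shows that the exponent in Theorem~\ref{thm:list} must grow linearly with $m$.

\section{Structure of Optimal Solutions}\label{sec:structure}

From now on $f$ has $m$ caps. Let
\[
\cK=\Big\{\bk\in\Z_+^m:\ \sum_j k_j=n-1\Big\}.
\]
A feasible $\bx$ has \emph{type} $\bk\in\cK$ if, after one \emph{free} entry is set aside, the others can be assigned to caps containing them so that $C_j$ receives $k_j$ entries. A solution may have several types.

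A \emph{grouped solution} is a triple $(\bk,\by,z)$ with $\bk\in\cK$, $y_j\in C_j$, $z\in[0,1]$ and $\bk\cdot\by+z=M$. It stands for $k_j$ copies of each $y_j$ together with the free entry $z$. Averaging within each cap turns a solution of type $\bk$ into a grouped one, and by concavity this does not lower its value. The first lemma is a standard exchange argument.

\begin{lemma}\label{lem:grouped}
Some grouped solution $(\bk,\by,z)$ is optimal. If $M\in\frac1N\Z$ and $f$ is affine between consecutive points of $\frac1N\Z$ for a positive integer $N$, then we may also require $z\in\frac1N\Z$.
\end{lemma}

\begin{proof}
Among the optimal solutions choose one maximizing $\sum x_i^2$. Suppose two entries $x_1\ge x_2$ lie in $(0,1)$ and $f$ is convex near each of them. Then $s\mapsto f(x_1+s)+f(x_2-s)$ is convex near $0$ and maximal at $0$, so it is constant near $0$. A small $s>0$ increases $\sum x_i^2$, a contradiction.

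Hence at most one entry lies outside the caps. Under the additional hypothesis, if one entry were off the grid then two would be, which is excluded for the same reason. Declare the entry outside the caps to be free, or any entry if there is none, and average the others within their caps.
\end{proof}

\begin{lemma}[Localization by a chord]\label{lem:chord}
Let $(\bk,\by,z)$ be optimal and let $0\le w<z<w'\le1$. Put $\lambda=\frac{f(w')-f(w)}{w'-w}$ and suppose that $f(z)<f(w)+\lambda(z-w)$. For each $j$, let $\tilde y_j$ be any maximizer of $f(x)-\lambda x$ over $C_j$. Then
\[
\sum_j k_j|y_j-\tilde y_j|\le w'-w
\qquad\text{and}\qquad
w\le M-\bk\cdot\tilde\by\le w'.
\]
\end{lemma}

\begin{proof}
Let $h(x)=f(x)-\lambda x$. Since $\sum x_i$ is fixed, our solution also maximizes $\sum h(x_i)$. We have $h(z)<h(w)=h(w')$. By concavity, $h(y_j)$ does not decrease as $y_j$ moves toward $\tilde y_j$. Define
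\[
\Delta^+=\sum_jk_j\max(\tilde y_j-y_j,0),\qquad
\Delta^-=\sum_jk_j\max(y_j-\tilde y_j,0).
\]
Suppose $\Delta^+\ge z-w$. Move those $y_j$ that are below $\tilde y_j$ toward $\tilde y_j$ until $\bk\cdot\by$ has grown by exactly $z-w$, and replace $z$ by $w$. The result is feasible and strictly better, which is impossible. Thus $\Delta^+<z-w$, and in the same way $\Delta^-<w'-z$. Adding these gives the first claim. The second follows from $M-\bk\cdot\tilde\by=z-\Delta^++\Delta^-$.
\end{proof}

The vector $\tilde\by$ depends only on the chord, so the second conclusion is a linear condition on $\bk$ that we can write down without knowing the optimum. Among vectors of comparable size, this condition is also sufficient.

\begin{lemma}[Reflection]\label{lem:reflect}
In the setting of Lemma~\ref{lem:chord}, put $t=w'-w$ and suppose that $[z-2t,z+2t]$ is contained in a gap. If $\bk'\in\cK$ satisfies
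\[
\bk'\le2\bk\qquad\text{and}\qquad w\le M-\bk'\cdot\tilde\by\le w',
\]
then some optimal solution has type $\bk'$.
\end{lemma}

\begin{proof}
We have $2\bk-\bk'\in\cK$ and $|k_j'-k_j|\le k_j$ for all $j$. By Lemma~\ref{lem:chord}, the number $\delta=(\bk'-\bk)\cdot\by$ satisfies
\[
|\delta|\le|(\bk'-\bk)\cdot\tilde\by|+\sum_jk_j|y_j-\tilde y_j|\le2t.
\]
So $(\bk',\by,z-\delta)$ and $(2\bk-\bk',\by,z+\delta)$ are grouped solutions. By convexity on the gap, their values add up to
\[
2\sum_jk_jf(y_j)+f(z-\delta)+f(z+\delta)\ge2\,\OPT.
\]
Neither value exceeds $\OPT$, so both solutions are optimal.
\end{proof}

\section{A $k$-space model with $m$ caps}\label{sec:kspace}

As in \cite{FHT}, we now treat the multiplicities as the decision variables.

\begin{definition}
For $\bk\in\cK$ let
\[
\cF(\bk)=\max\Big\{\sum_jk_jf(y_j)+f(z)\ :\ \bk\cdot\by+z=M,\ y_j\in C_j,\ z\in[0,1]\Big\},
\]
with value $-\infty$ if the constraints are infeasible. We call $\bk$ \emph{optimal} if $\cF(\bk)=\OPT$, and \emph{$\epsilon$-optimal} if $\cF(\bk)\ge\OPT-\epsilon$.
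\end{definition}

By Lemma~\ref{lem:grouped} an optimal type exists. Evaluating $\cF$ is a problem in $m+1$ real variables for every $n$, but there are $\binom{n+m-2}{m-1}$ types. Our task is to discard almost all of them.

\subsection{Continuous Relaxation}

Let $\hat f$ be the least concave function with $\hat f\ge f$. Allowing fractional multiplicities gives the bound $\OPT\le n\hat f(M/n)$. In particular, the equal split $x_i=M/n$ is optimal whenever $f(M/n)=\hat f(M/n)$.

Otherwise $M/n$ lies in a connected component $(a,b)$ of the open set $\{\hat f>f\}\subseteq(0,1)$. We call such a component a \emph{bridge}. On $[a,b]$ the envelope agrees with an affine function $\ell$, and $\ell\ge f$ on all of $[0,1]$. The \emph{loss} $g=\ell-f$ is nonnegative, vanishes at $a$ and $b$, and is positive between them. It is convex on caps and concave on gaps, and for feasible $\bx$,
\[
F(\bx)=n\,\ell(M/n)-\sum_ig(x_i).
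\]
The relaxation attains zero loss with $\kappa$ entries at $b$ and $n-\kappa$ entries at $a$, where
\[
\kappa=\frac{M-na}{b-a}\in(0,n).
\]

Neither $a$ nor $b$ is interior to a gap, because a nonnegative concave function with an interior zero vanishes identically. No cap contains both, because $g$ would then vanish on $[a,b]$. Let $C_\alpha$ be the last cap containing $a$, and let $C_\beta$ be the first cap containing $b$. We call these the \emph{home caps} of $a$ and $b$. Then $\alpha<\beta$, and the index $\alpha$ of any later bridge is at least $\beta$. Hence there are at most $m-1$ bridges.

\begin{lemma}\label{lem:slide}
Let $\bx$ be optimal, and let each index $i$ in a set $I$ have a target $\tau_i\in\{a,b\}$. Suppose that $\sum_Ix_i\le\sum_I\tau_i$, and that $x_i$ lies in the home cap of $\tau_i$ whenever $x_i<\tau_i$. Then the entries indexed by $I$ can be changed so that the solution remains optimal and each of them lies in the home cap of its target. The same holds with both inequalities reversed.
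\end{lemma}

\begin{proof}
The point $x_i'=\min(x_i,\tau_i)$ lies in the home cap of $\tau_i$ and has $g(x_i')\le g(x_i)$. Since $\sum_Ix_i'\le\sum_Ix_i\le\sum_I\tau_i$, there is a $\theta\in[0,1]$ for which the points $x_i''=(1-\theta)x_i'+\theta\tau_i$ sum to $\sum_Ix_i$. By convexity on the caps, $g(x_i'')\le(1-\theta)g(x_i')\le g(x_i)$. For the reversed statement use $\max$ in place of $\min$.
\end{proof}

\subsection{Integer Solutions by Rounding}

\begin{theorem}[Two caps]\label{thm:two}
Suppose that $m=2$ and that $M/n$ lies in a bridge. Then the type $(n-1-q,\,q)$ with $q=\lfloor\kappa\rfloor$ is optimal.
\end{theorem}

\begin{proof}
Here $[0,a]\subseteq C_1$ and $[b,1]\subseteq C_2$. Take an optimal solution of some type $\bk$.

If $k_2>q$, give the target $b$ to $q+1$ entries in $C_2$ and the target $a$ to all other entries. The targets sum to more than $M$. Lemma~\ref{lem:slide} yields an optimal solution with $n-1-q$ entries in $C_1$ and $q+1$ in $C_2$, and we declare one of the latter free.

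If $k_2<q$, then $k_1\ge n-q$. Give the target $a$ to $n-q$ entries in $C_1$ and the target $b$ to the other $q$ entries. The targets sum to at most $M$. Apply the reversed form of Lemma~\ref{lem:slide} and declare an entry in $C_1$ free.
\end{proof}

If $f$ is convex on $[0,c]$ and concave on $[c,1]$, then $C_1=\{0\}$, so a bridge must have the form $(0,d)$. Under the assumptions of \cite{FHT}, $d$ is their tangent point $d_0$, truncated at $1$.

\begin{corollary}[Sigmoids]\label{cor:sigmoid}
Let $f$ be convex on $[0,c]$ and concave on $[c,1]$, with bridge $(0,d)$. Let $0<M<nd$ and $q=\lfloor M/d\rfloor$. If $q=0$, then $(M,0,\dots,0)$ is optimal. If $q\ge1$, an optimal solution consists of $n-1-q$ zeros, $q$ copies of $(M-z)/q$ and one entry $z$, where $z$ maximizes
\[
\phi(z)=f(z)+qf\Big(\frac{M-z}{q}\Big)
\qquad\text{over}\qquad \max(0,M-q)\le z\le\frac M{q+1}.
\]
Suppose also that $f'(x)=\varphi(|\sigma(x)|)$ on $(0,1)$, where $\varphi$ is strictly decreasing and $\sigma$ is strictly increasing and concave. Then $\phi$ is maximized at an endpoint of this interval.
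\end{corollary}

\begin{proof}
Take an optimal grouped solution of the type given by Theorem~\ref{thm:two}. This settles the case $q=0$. If $q\ge1$ and $z>y_2$, then $z\in C_2$ and we can average it with the copies of $y_2$. So we may assume $0\le z\le y_2\le1$, which is the stated interval.

For $z$ in its interior, $y=(M-z)/q$ satisfies $0<z<y<1$. The derivative $\phi'(z)=f'(z)-f'(y)$ has the sign of $\sigma(y)^2-\sigma(z)^2$, and hence of $\sigma(y)+\sigma(z)$. This sum is nondecreasing in $z$, because $y$ falls no faster than $z$ rises and $\sigma$ is at least as steep at $z$ as at $y$. So $\phi'$ never changes from positive to negative, and an endpoint is a maximizer.
\end{proof}

The choice $\sigma(x)=x-c$ covers the objectives of \cite{FHT}, and $\sigma(x)=\ln(x/c)$ covers the lognormal distribution function with mode $c$. Some extra hypothesis is needed for a closed form. Given any $h\in C^2[0,\frac12]$ and a large $K$, define
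\[
f(x)=\begin{cases}h(x)-\frac12h(\frac12)+K(x-\frac12)^2,&x\le\frac12,\\[2pt]
\frac12h(\frac12)-K(x-\frac12)^2,&x\ge\frac12.\end{cases}
\]
This function is convex and then concave, and for $n=2$, $M=1$ the problem is exactly that of maximizing $h$.

Call $f$ \emph{regular} if the loss of each bridge is positive on all caps other than its two home caps. This holds whenever no line lying above the graph touches it on three caps.

\begin{theorem}[Constantly many types]\label{thm:constant}
Let $f$ be regular and let $M/n$ lie in the bridge $(a,b)$. Let $\gamma>0$ be the minimum of $g$ over the caps other than $C_\alpha$ and $C_\beta$ ($\gamma=\infty$ if there are none), and put $R=\lfloor\max_{[a,b]}g/\gamma\rfloor$. Then some optimal type satisfies
\[
\sum_{j\ne\alpha,\beta}k_j\le R
\qquad\text{and}\qquad
|k_\beta-\kappa|\le1+\frac{R+1}{b-a}.
\]
The number of such types is bounded independently of $n$ and $M$. If $f$ is also piecewise polynomial, then after preprocessing $f$, \eqref{snk} is solved by a constant number of arithmetic operations, comparisons, roundings and extractions of real roots of polynomials of bounded degree.
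\end{theorem}

\begin{proof}
There is a feasible solution with $\lfloor\kappa\rfloor$ entries at $b$, one entry in $[a,b]$ and the rest at $a$. Its loss is at most $\max_{[a,b]}g$, so every optimal type satisfies the first inequality.

Take an optimal $\bx$ of type $\bk$, and let $I$ index the entries assigned to $C_\alpha$ or $C_\beta$. At most $R+1$ indices lie outside $I$. Put
\[
\rho=\frac{R+1}{b-a},\qquad \kappa'=\sum_{i\in I}\frac{x_i-a}{b-a}.
\]
The same sum over all indices equals $\kappa$, so $|\kappa-\kappa'|\le\rho$.

Suppose $k_\beta>\kappa+\rho+1$. Then $k_\beta\ge1$ and $k_\beta-1\ge\kappa'$. Give the target $b$ to $k_\beta-1$ of the entries assigned to $C_\beta$, and the target $a$ to the rest of $I$. Every point of $C_\beta$ is at least $a$, so Lemma~\ref{lem:slide} applies. It gives an optimal type with $k_\beta$ lower by one and $k_\alpha$ higher by one.

Suppose instead $k_\beta<\kappa-\rho-1$. Then $k_\beta+1\le\kappa'$, and $k_\alpha\ge1$ because $k_\beta<n-R-1\le|I|$. The reversed form of the lemma raises $k_\beta$ by one in the same way. Repeating these steps gives the second inequality.

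For the last statement, the bridges and their constants $R$ depend only on $f$. Regard $(\bk,M)$ as real parameters. The set of $(\bk,M,\by,z)$ for which $(\by,z)$ attains $\cF(\bk)$ is semialgebraic and also depends only on $f$. A cylindrical decomposition of it \cite[Chapter~11]{BPR}, computed once, selects a point of any nonempty fiber in a bounded number of the stated operations.
\end{proof}

\subsection{Integer Solutions in General}

The constant $R$ blows up as $f$ approaches a function that is not regular, so rounding gives no bound in terms of $m$ alone. We obtain one from Lemmas~\ref{lem:chord} and~\ref{lem:reflect} together with two classical algorithms. The notation $O_m(\cdot)$ hides a factor depending only on $m$.

\begin{itemize}
\item[(IP)] Suppose a rational polytope $P\subseteq[0,n]^m$ has a polynomial-time strong separation routine. Then one can find a point of $P\cap\Z^m$, or decide that there is none, in time $O_m(1)$ times a polynomial in the input length. See \cite{Len}, \cite[Section~6.7]{GLS} and \cite{Dad}.
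\item[(RA)] For first-order formulas over the reals with a fixed number of variables and densely encoded rational polynomials, one can eliminate quantifiers and compute algebraic sample points in polynomial time. Distinct real roots of integer polynomials of degree and coefficient length at most $D$ differ by at least $2^{-\operatorname{poly}(D)}$. See \cite[Chapters~10 and~11]{BPR}.
\end{itemize}

In the \emph{oracle model}, the input consists of $n$, a rational $M$, rational cap endpoints, a rational $\epsilon\in(0,1)$, and a positive integer $L$ such that $f$ is $L$-Lipschitz and $|f|\le L$. We write $B$ for the total binary length of these numbers. An oracle returns $f(x)$ at a rational $x$ to any requested accuracy.

\begin{theorem}[A short list of types]\label{thm:list}
In the oracle model, one can compute in time $O_m(B^{m+O(1)})$ a list of $O_m(B\log^{m-1}n)$ types that contains an $\epsilon$-optimal type.
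\end{theorem}

\begin{proof}
\textbf{Discretization.} Let $\eta=1/\lceil4n/\epsilon\rceil$. Choose a common denominator $N\ge L/\eta$ of $M$ and the cap endpoints with $\log N=O(B)$, and put $Q=4N^2/\eta$. On each cap $[e,e']$ let $\pi(x)=(x-e)(e'-x)$, and on each gap $[e,e']$ let $\pi(x)=-(x-e)(e'-x)$. For a grid point $x\in\frac1N\Z\cap[0,1]$, use the oracle to obtain $f_Q(x)\in\frac1Q\Z$ within $1/Q$ of $f(x)$. These values are computed only when needed and are then stored. Define
\[
\tilde f(x)=f_Q(x)+\eta\,\pi(x)\in\tfrac1Q\Z
\]
on the grid, and interpolate linearly.

At a grid point interior to a cap, the second difference of $\eta\pi$ is $-2\eta/N^2$. At a grid point interior to a gap it is $2\eta/N^2$. The errors in $f_Q$ change a second difference by at most $4/Q=\eta/N^2$. Hence $\tilde f$ has the same caps as $f$, and its slope increases strictly at every grid point interior to a gap. All its slopes lie in $\Lambda=\frac1Q\Z\cap[-L-1,L+1]$. Moreover,
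\[
|\tilde f-f|\le L/N+1/Q+\eta/4\le2\eta\le\epsilon/(2n),
\]
so a type that is optimal for $\tilde f$ is $\epsilon$-optimal for $f$. For rational $\lambda$, binary search on the grid computes
\[
f_j^*(\lambda)=\max_{x\in C_j}\big(\tilde f(x)-\lambda x\big)
\]
and a maximizer.

By Lemma~\ref{lem:grouped}, $\tilde f$ has an optimal grouped solution $(\bk,\by,z)$ with $z$ on the grid. We distinguish two cases according to the position of $z$. The algorithm outputs the candidates from both.

\medskip\noindent\textbf{I. [$z$ lies in a cap]} Consider the vectors $\bnu\in\R_+^m$ with
\begin{equation}\label{eq:nu}
\sum_j\nu_j=n,\qquad \sum_j\nu_jc_j^-\le M\le\sum_j\nu_jc_j^+.
\end{equation}
For these, linear programming duality gives
\[
V(\bnu):=\max\Big\{\sum_j\nu_j\tilde f(y_j):\bnu\cdot\by=M,\ y_j\in C_j\Big\}
=\min_{\lambda\in\Lambda}\Big(\lambda M+\sum_j\nu_jf_j^*(\lambda)\Big).
\]
We may restrict to $\Lambda$ because the last expression is convex and piecewise linear in $\lambda\in\R$, is bounded below, and has all its breakpoints in $\Lambda$. A minimizing $\lambda$ is found by binary search. So the set of $\bnu$ satisfying \eqref{eq:nu} and $V(\bnu)\ge v$ is a polytope with a polynomial-time separation routine.

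For integer $\bnu$ we have $V(\bnu)\in\frac1{QN}\Z$ and $|V(\bnu)|\le n(L+1)$. Thus (IP) and bisection on $v$ find an integer maximizer of $V$, if \eqref{eq:nu} has an integer solution. Subtract one from a positive coordinate and put the result on the list. In the present case an optimal solution has all its entries in caps, so this type is optimal for $\tilde f$.

\medskip\noindent\textbf{II. [$z$ is interior to a gap]} A \emph{window} of a gap $[e,e']$ is a subinterval of it of the form
\[
[e+(r-1)h,\ e+(r+1)h]\qquad\text{or}\qquad[e'-(r+1)h,\ e'-(r-1)h],
\]
where $r\in\{4,5,6,7\}$ and $h\in[\frac1{8N},1]$ is a power of two. There are $O(mB)$ windows. A \emph{box} is a product of $m$ intervals, each equal to $\{0\}$ or to $[2^i,2^{i+1}-1]$ with $0\le i\le\log_2n$, at least one of which meets $[\frac{n-1}m,n-1]$. The boxes cover $\cK$, and there are $O_m(\log^{m-1}n)$ of them.

For each window $[w,w']$, compute the slope $\lambda$ of the chord of $\tilde f$ and a vector $\tilde\by$ as in Lemma~\ref{lem:chord}. Then, for each box, use (IP) to look for one $\bk'\in\cK$ in the box with
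\begin{equation}\label{eq:slab}
w\le M-\bk'\cdot\tilde\by\le w',
\end{equation}
and put it on the list if it exists.

To see that this succeeds, let $\rho\ge1/N$ be the distance from $z$ to the nearer end of its gap. Choose $h$ with $4h\le\rho<8h$ and put $r=\lfloor\rho/h\rfloor$. The corresponding window at that end has length $t=2h$ and contains $z$ in its interior. Since $2t\le\rho$, the interval $[z-2t,z+2t]$ lies in the gap. The slope of $\tilde f$ increases strictly at $z$, so $\tilde f(z)$ is strictly below the chord. By Lemma~\ref{lem:chord}, $\bk$ satisfies \eqref{eq:slab}. The search in the box containing $\bk$ therefore returns some $\bk'$. As $\bk$ and $\bk'$ share a box, $\bk'\le2\bk$, and Lemma~\ref{lem:reflect} shows that $\bk'$ is optimal for $\tilde f$.

\medskip
Each pair of a window and a box contributes at most one type and one call to (IP). This gives the stated bounds.
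\end{proof}

It remains to evaluate the listed types. Solutions below are reported as at most $m+1$ real algebraic numbers with their multiplicities.

\begin{theorem}\label{thm:main}
Let $n$ and the rational number $M$ be given in binary.
\begin{enumerate}[(a)]
\item Fix $m$. Let the input include a continuous piecewise polynomial $f$, densely encoded with rational coefficients and knots, together with $m$ caps for $f$ with algebraic endpoints. Then an optimal solution of \eqref{snk} can be computed in polynomial time. The degrees and the number of knots need not be fixed.
\item Fix a function $f$ that is real analytic on a neighborhood of $[0,1]$ and can be evaluated in time polynomial in the number of bits requested. Then a feasible solution of value at least $\OPT-\epsilon$ can be computed in time polynomial in $\log(n/\epsilon)$ and the length of $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
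Define $\cG(\bk)$ like $\cF(\bk)$, but with $y_j\in[0,1]$ in place of $y_j\in C_j$. Then $\cF(\bk)\le\cG(\bk)\le\OPT$, so $\max_\cK\cG=\OPT$. In both parts, a bound $L$ on $|f|$ and on its Lipschitz constant is available and has polynomial length.

We first deal with irrational cap endpoints. Let $\delta\le\epsilon/(4nL)$ be at most a quarter of the least distance between distinct endpoints. Approximate each endpoint within $\delta$ by a rational, keeping $0$ and $1$. Let $\psi$ be the increasing piecewise linear bijection of $[0,1]$ that interpolates the map from the approximations to the true endpoints. Then $f\circ\psi$ is $2L$-Lipschitz, has $m$ caps with rational endpoints, and is within $\epsilon/(4n)$ of $f$. Apply Theorem~\ref{thm:list} to $f\circ\psi$ with tolerance $\epsilon/2$. The resulting list contains a type with
\begin{equation}\label{eq:G}
\cG(\bk)\ge\OPT-\epsilon.
\end{equation}
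This takes polynomial time, provided $f$ and the endpoints can be approximated in time polynomial in the number of bits.

(a) The proviso holds. The number $\cG(\bk)$ is defined by a formula of polynomial length in $O(m)$ real variables. By (RA), we can compute it and a maximizer in polynomial time. It is a root of a nonzero integer polynomial whose degree and coefficient length are bounded by a polynomial in the input length, uniformly over $\bk\in\cK$. Hence there is an $\epsilon$ of polynomial length such that distinct values of $\cG$ differ by more than $\epsilon$. Since $\OPT$ is one of these values, \eqref{eq:G} then forces $\cG(\bk)=\OPT$. We evaluate $\cG$ on the list and return the best maximizer.

(b) The Chebyshev interpolants of $f$ and their derivatives converge geometrically \cite[Chapters~8 and~21]{Tre}. So in time polynomial in $\log(1/\theta)$ we can compute a rational polynomial $P$ with $|P-f|\le\theta$ and $|P''-f''|\le\theta$ on $[0,1]$. The cap endpoints are $0$, $1$ and the finitely many sign changes of $f''$. On a fixed interval around a sign change $e$ we have $|f''(x)|\ge\gamma|x-e|^s$ for constants $\gamma,s>0$. For small $\delta$ and $\theta<\gamma\delta^s$, the polynomial $P''$ has a root in this interval, and every such root is within $\delta$ of $e$. Thus the proviso holds.

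Now take $\theta=\epsilon/n$. For each listed type, use (RA) to solve the problem defining $\cG(\bk)$ with $P$ in place of $f$. By \eqref{eq:G}, the best of these solutions has true value at least $\OPT-3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ finishes the proof.
\end{proof}

For a single polynomial, the caps can be read off from the real roots of $f''$. In particular, \eqref{snk} is solvable exactly in polynomial time for all rational polynomials of any fixed degree.

\section{Non-uniform Bounds and Lower Bounds}\label{sec:lower}

The results of this section come from encoding a more general problem as \eqref{snk}. We use the familiar devices of aggregating equations and adding an exact penalty.

\begin{definition}
In the \emph{labeled problem}, each label $j$ has an interval $D_j\subseteq[-U,U]$ with integer endpoints and an $L$-Lipschitz function $h_j\colon D_j\to[-L,L]$, where $U$ and $L$ are positive integers. We are also given an integer $M_0$, an integer matrix $A$ with distinct columns indexed by the labels, and an integer vector $\mathbf b$. A solution gives each $i\le n$ a label $j(i)$ and a value $\xi_i\in D_{j(i)}$ so that $\sum\xi_i=M_0$ and the vector $\bnu$ of label counts satisfies $A\bnu=\mathbf b$. The objective is to maximize $\sum h_{j(i)}(\xi_i)$.
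\end{definition}

Assume that this problem is feasible. Number the rows of $A$ by $t=1,2,\dots$ and put
\[
W=2nU+n\max_{t,j}|A_{tj}|+\max_t|b_t|+1,\qquad s_j=\sum_tW^tA_{tj},\qquad M=M_0+\sum_tW^tb_t.
\]
The $s_j$ are distinct multiples of $W$, so the intervals $E_j=s_j+D_j$ are disjoint. Let $E$ be their union. Define $\bar f(s_j+\xi)=h_j(\xi)$, interpolate linearly between consecutive intervals, and set
\[
f(x)=\bar f(x)-(2nL+1)\dist(x,E)\qquad\text{for }x\in\operatorname{conv}E.
\]
This function is convex between consecutive intervals, so its caps are the translated caps of the $h_j$. Up to an affine change of variable, $(f,n,M)$ is an instance of \eqref{snk}.

\begin{lemma}\label{lem:embed}
The feasible points in $E^n$ correspond to the labeled solutions through $x_i=s_{j(i)}+\xi_i$, and every optimal $\bx$ lies in $E^n$. Moreover, every feasible $\bx$ with $F(\bx)>\OPT-1$ yields a labeled solution of value at least $F(\bx)$ in which $j(i)=j$ whenever $x_i\in E_j$.
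\end{lemma}

\begin{proof}
For $\bx\in E^n$ the equation $\sum x_i=M$ reads
\[
\Big(\sum_i\xi_i-M_0\Big)+\sum_tW^t(A\bnu-\mathbf b)_t=0.
\]
Each quantity in parentheses has absolute value less than $W$. Divisibility by successive powers of $W$ shows that they all vanish. This proves the correspondence, and it gives $\OPT\ge-nL$.

Now let $\bx$ be feasible with $\delta=\sum_i\dist(x_i,E)>0$. If $\delta\ge1$, then $F(\bx)\le-nL-1\le\OPT-1$. If $\delta<1$, move each entry to a nearest point of $E$, say in $E_{j(i)}$. The new sum is within $\delta$ of $M$. By integrality, $M$ lies between the sum of the left endpoints of the $E_{j(i)}$ and the sum of their right endpoints. So further moves inside these intervals, of total length at most $\delta$, restore feasibility. Since $\bar f$ is $2L$-Lipschitz, the value has risen by at least $(2nL+1-4L)\delta>0$.
\end{proof}

\begin{corollary}[Non-uniform bounds]\label{cor:classes}
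Suppose that the variables fall into classes, where class $j$ has $n_j$ variables, rational bounds $[a_j,b_j]$ and its own objective $f_j$, given as in Theorem~\ref{thm:main}(a). If the total number of caps of the $f_j$ is fixed, then the sum of the objectives can be maximized exactly, subject to a rational equation $\sum x_i=M_0$, in polynomial time with the $n_j$ given in binary.
\end{corollary}

\begin{proof}
Check that $\sum n_ja_j\le M_0\le\sum n_jb_j$, and scale so that the bounds and $M_0$ are integers. Apply Lemma~\ref{lem:embed} with the identity matrix and right-hand side $(n_j)_j$, and then Theorem~\ref{thm:main}(a).
\end{proof}

If $m$ is unrestricted, \eqref{snk} is NP-hard. Given positive integers $w_1,\dots,w_p\le n$, take $M=1$ and $f(x)=-\dist(x,\{0,w_1/n,\dots,w_p/n\})$. Then $\OPT=0$ exactly when $n$ is a nonnegative integer combination of the $w_j$, and deciding this is NP-complete \cite{Lue}. In the oracle model there is an unconditional bound. It shows that no constant depending only on $m$ can replace the polylogarithmic cost in Theorem~\ref{thm:list}.

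\begin{theorem}\label{thm:lower}
Fix $r\ge1$ and let $m=3r+3$. For infinitely many $n$ there is a family of oracle instances with $m$ caps and $B=O_r(\log n)$ that has the following property. If a deterministic algorithm makes at most $N_1$ oracle calls on each of these instances and returns at most $N_2$ types, one of them $\epsilon$-optimal, then $N_1+N_2=\Omega_r(\log^rn)$.
\end{theorem}

\begin{proof}
\textbf{I. [Many extreme count vectors]} Let $s\ge2$. Define integers by $X_i+Y_i\sqrt2=(3+2\sqrt2)^i$ for $1\le i\le s$, so that $X_i^2-2Y_i^2=1$, and put $(X,Y)=(X_s,Y_s)$. Consider the nonnegative integer solutions of
\begin{equation}\label{eq:pell}
Y\nu_1-X\nu_2-\nu_3=X.
\end{equation}
With $u=\nu_1$ and $v=\nu_2+1$, they correspond to the integer pairs with $v\ge1$ and $u/v\ge X/Y$. The ratios $X_i/Y_i$ decrease and exceed $\sqrt2$. So every $(X_i,Y_i)$ is such a pair, and every such pair has $u>v\sqrt2$. Write
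\[
(u+v\sqrt2)(X_i-Y_i\sqrt2)=e+e'\sqrt2,\qquad e=X_iu-2Y_iv,\quad e'\in\Z.
\]
This number and its conjugate are positive, so $e>|e'|\sqrt2$. Thus $e\ge1$, with equality exactly when $(u,v)=(X_i,Y_i)$. In other words, this pair gives the unique maximizer of $-X_i\nu_1+2Y_i\nu_2$.

Let $n=3rX^2+1$. Take $r$ copies of \eqref{eq:pell} on disjoint triples of coordinates, and one further slack coordinate. Let $\mathcal V$ be the set of $\bnu\in\Z_+^{3r+1}$ that satisfy these $r$ equations and have sum $n-1$. Each of the maximizers above has coordinate sum at most $3X^2$. Choosing one in every triple therefore gives $T=s^r$ points $\bnu^1,\dots,\bnu^T\in\mathcal V$, and integer vectors $\bp^1,\dots,\bp^T$ with entries of absolute value at most $2X$, such that
\begin{equation}\label{eq:unique}
\bp^\lambda\cdot\bnu\le v_\lambda-1\quad\text{for all }\bnu\in\mathcal V\setminus\{\bnu^\lambda\},\qquad\text{where }v_\lambda=\bp^\lambda\cdot\bnu^\lambda.
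\end{equation}
Note that $|v_\lambda|\le2X(n-1)$, and that any two of the $\bnu^\lambda$ differ by more than $2$ in some coordinate.

\medskip\noindent\textbf{II. [The instances]} Use the labels $1,\dots,3r+1$ and a special label $*$. The system $A\bnu=\mathbf b$ consists of the $r$ equations above and the equation $\nu_*=1$; its columns are distinct. Let $M_0=0$ and $H=5X$. For $\mu\in\{0,1,\dots,T\}$, and with $\lambda$ ranging over $\{1,\dots,T\}$, define
\begin{align*}
h_j(\xi)&=\min_\lambda\big(\lambda\xi+H\lambda^2+p_j^\lambda\big),&D_j&=[-2HT,-2H],\\
h_*^\mu(\zeta)&=\max_\lambda\big(\lambda\zeta-(n-1)H\lambda^2-v_\lambda+\mathbf 1_{\lambda=\mu}\big),&D_*&=[2(n-1)H,\,2(n-1)HT].
\end{align*}
Encode these $T+1$ labeled problems with common $U$ and $L$, and call the objectives $f^0,\dots,f^T$. Each $h_j$ is concave and $h_*^\mu$ is convex. So all the objectives have the same $3r+3$ caps, namely $E_1,\dots,E_{3r+1}$ and the two endpoints of $E_*$. With $\epsilon=\frac12$ they share the same explicit input, and $B=O_r(\log n)$.

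At $\xi=-2H\lambda$, the term of $h_j$ with index $\lambda'$ equals $H(\lambda'-\lambda)^2-H\lambda^2+p_j^{\lambda'}$. Since $H>4X$, it is smallest for $\lambda'=\lambda$. Hence
\[
\max_{\xi\in D_j}\big(h_j(\xi)-\lambda\xi\big)=H\lambda^2+p_j^\lambda.
\]
The special variable equals minus the sum of the others, and this always lies in $D_*$. Exchanging the maxima over $\lambda$ and the $\xi_i$, we find that the best value with counts $\bnu\in\mathcal V$ is
\[
\max_\lambda\big(\bp^\lambda\cdot\bnu-v_\lambda+\mathbf 1_{\lambda=\mu}\big).
\]
For $\mu\ge1$, by \eqref{eq:unique}, this is $1$ if $\bnu=\bnu^\mu$ and at most $0$ otherwise.

Let $\bk$ be $\frac12$-optimal for $f^\mu$, where $\mu\ge1$, and write $k_j$ for its count on $E_j$. By Lemma~\ref{lem:embed}, a best solution of type $\bk$ yields a labeled solution with counts $\bnu^\mu$. So $k_j\le\nu_j^\mu$ for $j\le3r+1$, and at most one entry is assigned to the endpoints of $E_*$. It follows that $\sum_{j\le3r+1}|\nu_j^\mu-k_j|\le1$. Thus no type is $\frac12$-optimal for two of $f^1,\dots,f^T$.

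\medskip\noindent\textbf{III. [One call detects at most two instances]} Write $\zeta=2(n-1)H\rho$ with $\rho\in[1,T]$. The term of $h_*^0$ with index $\lambda$ equals
\[
(n-1)H\big(\rho^2-(\lambda-\rho)^2\big)-v_\lambda.
\]
Let $\mu\ge1$ and $|\mu-\rho|\ge1$. The term whose index is next to $\mu$ in the direction of $\rho$ exceeds the term with index $\mu$ by at least $(n-1)(H-4X)\ge1$. Hence $h_*^\mu(\zeta)=h_*^0(\zeta)$. Outside $E_*$, the function $f^\mu$ can differ from $f^0$ only on an adjacent gap, and only if it differs at the shared endpoint. So at any point, at most two of $f^1,\dots,f^T$ differ from $f^0$.

Let the oracle return exact values, and run the algorithm on $f^0$. For at least $T-2N_1$ indices $\mu\ge1$, the run on $f^\mu$ is identical and returns the same list. By Part~II, $N_2\ge T-2N_1$. Finally, $T=s^r$ and $s=\Theta_r(\log n)$.
\end{proof}

\section{Conclusion and Future Work}

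Neither antisymmetry nor a single inflection point is needed to avoid enumerating the multiplicities in \eqref{snk}. For regular objectives they can be found by rounding the relaxation. For all Lipschitz objectives with a fixed number of caps, they can be narrowed to a short list by integer programs in fixed dimension. When $B=O_m(\log n)$, Theorems~\ref{thm:list} and~\ref{thm:lower} place the oracle complexity of this task at $(\log n)^{\Theta(m)}$.

The exponent lies between about $m/3$ and $m$, and we have not determined it. Our lower bound concerns oracles, so for explicitly given polynomials an algorithm with running time $O_m(1)$ times a fixed polynomial remains possible. It would also be useful to have a version of Lemma~\ref{lem:chord} for several knapsack constraints, where more than one variable may lie in a gap.

\end{document}
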